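# Optimism Can Destabilize Thompson Sampling in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan and Zhong (2026) proved that a large mean bonus makes Thompson sampling (TS) stable in every multi-armed bandit, and hence makes Wald inference valid. We show that this guarantee does not extend to linear contextual bandits, where the bonus can itself cause instability. Our examples are well specified. They have Gaussian noise, finitely many i.i.d. contexts, and a unique optimal action with fixed gaps in every context. First, in dimension five, mean-bonus TS is unstable on an *open set* of parameters. Second, in dimension three, a Wald statistic has a skew-normal limit. Taking copies of that example in dimension $d$, even intervals of $c\sqrt d$ standard errors have limiting coverage $e^{-\Omega(d)}$. These results hold for every bonus allowed by the multi-armed theorem. On the same instances, vanilla TS and variance-inflated TS are both stable.

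## 1 Introduction

Data from a bandit experiment are often analyzed as if the design had been fixed in advance. This is asymptotically justified when the algorithm is *stable* in the sense of Lai and Wei (1982), meaning that its information matrix is asymptotically deterministic. In multi-armed bandits, vanilla TS loses stability exactly when several arms are optimal (Han, 2026).

Yan and Zhong (2026) repair this in two ways. One inflates the sampling variance, following Halder et al. (2025). The other adds an upper-confidence bonus to each sampled index. They attribute both results to a common principle, that optimism stabilizes TS, and list its extension to linear bandits and Markov decision processes as open.

The mean-bonus rule looks especially likely to extend. Its bonus dominates both the estimation error and the sampling noise, so the algorithm follows a noiseless recursion up to a vanishing error. This remains true in any linear model. We therefore ask:

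> If the bonus dominates the noise, must Thompson sampling be stable, at least when the optimal actions are unique?

### 1.1 Contributions

The answer is no. The continuous-time limit of the noiseless recursion can have several solutions, and vanishing noise then chooses among them.

- **Instability without ties.** With nine contexts in dimension five, mean-bonus TS is unstable for every parameter in an open set (Theorem 1). In the multi-armed model, even vanilla TS is unstable only on a set of measure zero.
- **Failure of Wald inference.** With five contexts in dimension three, we identify the limit of the design and the non-normal limit of a Wald statistic (Theorem 2).
- **A lower bound on interval width.** In dimension $d$, intervals centered at least squares must be widened by a factor $\Omega(\sqrt d)$, however large the bonus (Theorem 3).
- **The bonus is the cause.** Removing it restores stability on all of these instances, with or without variance inflation (Theorem 4). The two forms of optimism are therefore not interchangeable.

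### 1.2 Related Work

**Stability of optimistic algorithms.** For multi-armed UCB, see Kalvit and Zeevi (2021), Khamaru and Zhang (2024), and Han et al. (2024). The last of these compares UCB with its noiseless version, as we do. Fan et al. (2025) prove stability of LinUCB on the unit ball. Liu et al. (2026) obtain a D-optimal limiting design and a central limit theorem for LinUCB with small gaps. Praharaj and Khamaru (2025b) construct a different, stable algorithm for linear contextual bandits.

**Known failures.** The earlier examples we know of rely on one of the following:

- tied or nearly tied arms (Han, 2026; Fan et al., 2024);
- too little exploration (Praharaj and Khamaru, 2025a; Chen and Lu, 2026; Ben Yahmed et al., 2026);
- misspecification.

The last case is closest to ours: Guo and Xu (2026) exhibit a misspecified contextual problem on which clipped LinUCB does not settle. Our examples have none of these features. Lattimore (2023) shows that a purpose-built adaptive design can force the dimension factor in the confidence bounds of Abbasi-Yadkori et al. (2011). In Theorem 3, a factor $\sqrt d$ is forced by a rule intended to make inference valid.

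**Other related work.** Nonuniqueness for discontinuous differential equations is classical (Filippov, 1988), as is the selection of solutions by small noise (Bafico and Baldi, 1982). Our task is to show that a bonus can create such a branching point, and that the branch taken stays visible in the final data.

### 1.3 Notations

We write $|x|$ for the Euclidean norm, $\|x\|_M=(x^\top Mx)^{1/2}$, and $\langle M,M'\rangle=\operatorname{tr}(MM')$ for symmetric matrices. The standard basis is $e_1,e_2,\dots$. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\overline\Phi$. Positive constants $c,C$ may change between occurrences. We omit the rounding of times to integers.

## 2 Preliminaries

### 2.1 Linear Contextual Bandit

There are $q$ contexts, and context $c$ has a finite action set $\mathcal X_c\subset\mathbb R^d$. Actions in different contexts are counted separately, and together they span $\mathbb R^d$. In round $t$, a context $C_t$ is drawn uniformly and independently. The learner chooses $X_t\in\mathcal X_{C_t}$ and observes $\langle X_t,\theta\rangle+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,1)$ variables.

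As in Yan and Zhong, the learner starts with one observation of each action. Let $N_x(t)$ be the number of observations of $x$ after round $t$, and let $B_x(n)$ be the sum of the first $n$ noise variables of $x$. The design matrix and least-squares estimator satisfy
$$
\Lambda_t=\sum_xN_x(t)\,xx^\top,\qquad \widehat\theta_t=\theta+\Lambda_t^{-1}\sum_x x\,B_x(N_x(t)).
$$
The gap $\Delta_x$ is the best mean in the context of $x$ minus the mean of $x$.

### 2.2 Adaptive Inference and Stability

**Definition (Stability).** An algorithm is *stable* if there are deterministic positive definite matrices $\Sigma_T$ with $\lambda_{\min}(\Sigma_T)\to\infty$ and $\Sigma_T^{-1/2}\Lambda_T\Sigma_T^{-1/2}\to I$ in probability.

By the martingale central limit theorem, stability implies that for every $\ell\ne0$,
$$
W_T(\ell):=\frac{\langle \ell,\widehat\theta_T-\theta\rangle}{\|\ell\|_{\Lambda_T^{-1}}}\ \Rightarrow\ \mathcal N(0,1).
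$$
We use the known noise variance. By Lemma 5, the residual variance estimator is consistent under any algorithm, so studentizing changes none of our results.

## 3 Thompson Sampling and Optimism

Given the history, the algorithm draws $\widetilde\theta_{t+1}\sim\mathcal N(\widehat\theta_t,\sigma\Lambda_t^{-1})$ and plays
$$
X_{t+1}\in\operatorname*{argmax}_{x\in\mathcal X_{C_{t+1}}}\Big\{\langle x,\widetilde\theta_{t+1}\rangle+b\|x\|_{\Lambda_t^{-1}}\Big\}.
$$
The parameters depend only on the horizon $T$.

- **(A) Vanilla TS:** $\sigma=1$ and $b=0$.
- **(B) Variance inflation:** $b=0$, $\sigma\to\infty$ and $\sigma(\log T)^2/T\to0$.
- **(C) Mean bonus:** $\sigma=1$ and $b^2=2\beta\log T$, with $\beta\to\infty$ and $\beta\log T/T\to0$.

With one context and actions $e_1,\dots,e_d$, these are the three rules and growth conditions of Yan and Zhong.

### 3.1 How a Bonus Creates a Fork: An Illustrative Example

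Put $G=\Lambda/b^2$. Under (C), the index of $x$ is close to $\langle x,\theta\rangle+\|x\|_{G^{-1}}$. Suppose context $c$ offers a *long* action $a_c$ and a *short* action $a_c'$ with a higher mean. Let $h_c$ be the long index minus the short index, and define
$$
U_c=\frac{a_ca_c^\top}{|a_c|}-\frac{a'_ca_c'^\top}{|a'_c|},\qquad V_c=a_ca_c^\top-a'_ca_c'^\top. \tag{1}
$$
At $G=I$ we have $dh_c=-\frac12\langle U_c,dG\rangle$. Replacing a long play by a short one moves $G$ in the direction $-V_c$.

By Cauchy–Schwarz, $\langle U_c,V_c\rangle\ge0$. Playing the short action thus makes the long one more attractive, which is the familiar negative feedback. However, $U_c$ need not be a multiple of $V_c$, so the effect on *another* context can be larger still.

Take two contexts with $a_\pm=(12,\pm5)$ and $a'_\pm=(6,\pm8)$. Then
$$
U_\pm=\frac1{65}\begin{pmatrix}486&\mp12\\ \mp12&-291\end{pmatrix},\qquad
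V_\pm=\begin{pmatrix}108&\pm12\\ \pm12&-39\end{pmatrix}.
$$
Suppose $G$ grows at rate $327I$ while both contexts play long, and $h_+=h_-=0$ at $G=I$. If the short actions are played with frequencies $u_\pm$, then at this point
$$
130\,\dot h_\pm=-63765+63549\,u_\pm+64125\,u_\mp. \tag{2}
$$
For $(u_+,u_-)=(1,0)$ we get $\dot h_+<0<\dot h_-$, so this choice sustains itself. So does $(0,1)$. Whichever context switches first prevents the other from switching. We call this point a *fork*.

### 3.2 The Two Instances

To preserve the outcome of the fork, we make exploration in these contexts stop soon after it.

Let $d=r+1$. Nonzero actions in $\mathbb R^r\times\{0\}$ are called *risky*, and multiples of $e_d$ are called *safe*. Let $J$ reverse the sign of coordinate $r$. For $j\le k$, put $a_{j+}=a_j$ and $a_{j-}=Ja_j$, and likewise for $a_j'$. There are three kinds of context:

- *paired* contexts $(j,\pm)$, with actions $\{a_{j\pm},\ a'_{j\pm},\ (\iota_j-\varepsilon_j)e_d\}$;
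- *axis* contexts $i\le r$, with actions $\{f_ie_i,\ (f_i\vartheta_i+g_i)e_d\}$;
- one *calibration* context, with the single action $\varepsilon^{-2}e_d$.

Below, "a safe action is played" always refers to a paired or axis context. The reference parameter is $\theta^0=(\vartheta,1)$.

| | Instance W | Instance O |
|---|---|---|
| $(r,k)$ | $(2,1)$ | $(4,2)$ |
| long actions $a_j$ | $(12,5)$ | $(7,0,0,z)$, $(0,7,0,z)$ |
| short actions $a'_j$ | $(6,8)$ | $(2,2,1,z)$ for both $j$ |
| $(f_i^2)$, with $f_i>0$ | $(39,277)$ | $(1,1,99,99-4z^2)$ |
| $F$ | $327$ | $99$ |
| $\vartheta$ | $(-1/2,0)$ | $(0,0,\lvert a_1\rvert-\lvert a_1'\rvert,0)$ |
| $\iota_j$ | $7$ | $\lvert a_1\rvert$ |
| $(\varepsilon_j)$ | $\varepsilon$ | $(\varepsilon,1)$ |
| $(g_i)$ | $(f_1/2,1)$ | all equal to $1/10$ |

We fix $z>0$ small and then $\varepsilon>0$ small. Neither depends on $T$ or $\beta$. In both instances,
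$$
\sum_{j,\pm}a_{j\pm}a_{j\pm}^\top+\operatorname{diag}(f_i^2)=FI_r,\qquad
\langle x,\vartheta\rangle+|x|=\iota_j\quad\text{for }x\in\{a_{j\pm},a'_{j\pm}\}. \tag{3}
$$
At $\theta^0$, the risky actions of pair $j$ have gaps $|x|-\varepsilon_j$, and the axis action $f_ie_i$ has gap $g_i$. Hence the safe actions are the unique optimal actions for all $\theta$ near $\theta^0$.

For a paired context $c$, let $w_c=a_c-a'_c$ and $P_c=a_ca_c^\top$. All $w_c$ have the same norm $|w|$. For $u\in[0,1]^{2k}$, let
$$
Q(u)=FI_r-\sum_cu_cV_c\succeq I_r.
$$
This is the growth rate of the risky design when short actions are played with frequencies $u$. Define $k\times k$ matrices by
$$
A_{jl}=-\frac{\langle U_{j+},V_{l+}-V_{l-}\rangle}{2|w|},\qquad
A'_{jl}=\frac{\langle U_{j+},P_{l+}-P_{l-}\rangle}{2|w|}.
$$

**Lemma 1 (Properties of the instances).** Both instances satisfy the following.

1. $\|a_c\|_{Q(u)^{-1}}>\|a'_c\|_{Q(u)^{-1}}$ for all paired $c$ and all $u$.
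2. There is $\kappa\in(0,1/2)$, independent of $z$, such that $\langle U_{j\pm},Q(u)\rangle\ge\kappa$ if $u_{j+},u_{j-}\le\kappa$, and $\langle U_{j\pm},Q(u)\rangle\le-\kappa$ if $u_{j+},u_{j-}\ge1-\kappa$.
3. $A$ is invertible, its off-diagonal entries are positive, and its row sums equal some $\lambda>0$. In Instance O, $A'$ is invertible.
4. At $\theta^0$, every long or short action satisfies $\sum_i|x_i|g_i/f_i<\Delta_x/2$.

*Proof.* See Appendix C.

## 4 Theoretical Results

**Instability on an open set.** In Instance O, the reflected coordinate is the same for the long and short actions of a context. The comparison between them is therefore symmetric for every $\theta$, and perturbing $\theta$ does not remove the fork.

**Theorem 1 (Instability of TS with mean bonus).** In Instance O, there are an open ball $\Theta\subset\mathbb R^5$ around $\theta^0$ and constants $c,p>0$ with the following property. Let $\ell=(1,0,-2,0,0)$. For every $\theta\in\Theta$, every bonus satisfying (C), and each sign,
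$$
\liminf_{T\to\infty}\mathbb P\big(\pm\ell^\top\Lambda_Te_4>cb^2\big)\ge p.
$$
The leading $4\times4$ block of $\Lambda_T$ is $O_{\mathbb P}(b^2)$. Consequently, the algorithm is unstable at every $\theta\in\Theta$.

*Proof.* See Appendix A.3.

**From instability to invalid inference.** Instability alone need not invalidate Wald inference. In Instance W, the branch is correlated with the reward noise, and inference does fail.

**Theorem 2 (Skew-normal limit).** Run (C) on Instance W at $\theta^0$. There are a positive definite $2\times2$ matrix $G^+$ with $G^+_{12}<0$ and a constant $\varrho\in(0,1]$, both independent of the bonus, such that:

(a) The leading $2\times2$ block of $\Lambda_T/b^2$ converges in distribution to the uniform law on $\{G^+,JG^+J\}$.

(b) For independent standard normals $Z_0,Z_1$,
$$
W_T(e_1)\ \Rightarrow\ \varrho|Z_1|+\sqrt{1-\varrho^2}\,Z_0.
$$

*Proof.* See Appendix A.4.

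The limit in (b) is the skew-normal law of Azzalini (1985). It is strictly stochastically larger than $\mathcal N(0,1)$, so the upper-tailed Wald test over-rejects at every level. Its absolute value is still half-normal. Two-sided intervals fail once the bias accumulates over many coordinates.

**Theorem 3 (Lower bound on interval width).** There is an absolute constant $c>0$ with the following property. For each $d=3m$, the direct sum of $m$ copies of Instance W has a fixed contrast $\ell$ such that, for every bonus satisfying (C),
$$
\lim_{T\to\infty}\mathbb P\big(|W_T(\ell)|\le c\sqrt d\big)\le e^{-c^2d/2}.
$$

*Proof.* See Appendix A.5.

**Stability without the bonus.** None of these failures is forced by the instances.

**Theorem 4 (Vanilla and variance-inflated TS).** On all the instances and parameters in Theorems 1–3, rules (A) and (B) are stable. In particular, $W_T(\ell)\Rightarrow\mathcal N(0,1)$ for every $\ell\ne0$.

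*Proof.* See Appendix B.

## 5 Proof Overview

**Step 1: Reaching the fork.** Measure time by $s=t/(qb^2)$. Almost all early plays are long or axis actions, so the rescaled risky design is $sFI$. By (3), the long and short indices meet at $s_*=1/F$.

**Step 2: Leaving the symmetric path.** Near $s_*$, sampling noise makes each choice random, and we must exclude solutions in which mirrored contexts keep behaving alike. Lemma 1(2) prevents the two contexts of a pair from committing to the same type of action. Lemma 1(3) then makes a small count imbalance grow linearly in time. A fluctuation of order $b$ becomes a difference of order $b^2$.

**Step 3: Recording the outcome.** At time $s_*+\Theta(\varepsilon)$, the first pair moves permanently to its safe actions. The imbalance remains in an off-diagonal entry of the design. In Instance W, the sign of this entry is correlated with the noise that it multiplies in $\widehat\theta_T$. This produces the term $|Z_1|$.

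## 6 Conclusion

The mean-bonus guarantee of Yan and Zhong cannot be extended to finite linear contextual bandits for any bonus in its range. Assuming unique optimal actions does not restore stability, and neither does excluding a null set of parameters.

The results are asymptotic. The constants, including $\varrho$, are small and have not been optimized, so we make no claim about the size of the effect at practical horizons. The constructions use an exact symmetry of the features. We do not know whether instability can also persist under all small perturbations of the features.

## Appendix A: Proofs for Mean-Bonus Thompson Sampling

Let $0<\delta\le\varepsilon^{3/4}$. In Instance W we take $\theta=\theta^0$. In Instance O we allow $|\theta-\theta^0|<\delta^3$. Until $\varepsilon$ is fixed, constants do not depend on $\varepsilon,\delta,\theta$ or $T$. Outside Lemma 4 they are also uniform in small $z$.

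The matrix $\Lambda_t$ is block diagonal. Let $G_t$ be the leading $r\times r$ block of $\Lambda_t/b^2$. Let $K_c(t)$ count arrivals of context $c$, and put $Y_c(t)=N_{a'_c}(t)$. Set
$$
s_*=1/F,\qquad t_0=qb^2(s_*-\delta^2).
$$

### A.1 The Noiseless Approximation

By Lemma 5 and a Gaussian union bound, $\max_{t<T}\|\widetilde\theta_{t+1}-\theta\|_{\Lambda_t}\le C\sqrt{\log T}=o(b)$ with probability tending to one. On this event, uniformly in $x$ and $t<T$,
$$
\text{index of }x=\langle x,\theta\rangle+(1+o(1))\,b\|x\|_{\Lambda_t^{-1}}. \tag{4}
$$
By the strong law, we may also assume $K_c(t)=(1+o(1))t/q$ uniformly over $t\ge b^{1/4}$. We work on these events.

By (4), an optimal action has index at least its mean. Since $\|x\|^2_{\Lambda_t^{-1}}\le1/N_x(t)$, it follows that
$$
N_x(T)=O(b^2)\quad\text{for every risky }x. \tag{5}
$$

**Lemma 2 (Before the fork).** For small $\varepsilon$ and large $T$, in every round between $\sqrt b$ and $t_0$, paired contexts play their long actions and axis contexts play their risky actions.

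*Proof.* For $t\ge b^{1/4}$, every risky bonus is at least $cb/\sqrt t$. Because of the calibration context, every competing safe bonus is at most $C\varepsilon^2b/\sqrt t$. The competing means are bounded. Hence, for a small constant $s_0$, no safe action is played between $b^{1/4}$ and $qb^2s_0$.

For $\sqrt b\le t\le qb^2s_0$, it follows that $qb^2G_t/t=Q(u)+o(1)$ for some $u\in[0,1]^{2k}$. By Lemma 1(1) and compactness, each long bonus exceeds the corresponding short bonus by $cb/\sqrt t$. After decreasing $s_0$, the long action wins in all these rounds.

For $s\in[s_0,s_*-\delta^2]$ we use induction on the round. As long as the claim has held, $G_t=sFI+o(1)$. By (3), the long index exceeds the short index by
$$
(|a_c|-|a'_c|)\big((sF)^{-1/2}-1\big)+O(\delta^3)+o(1)\ \ge\ c\delta^2.
$$
The long index exceeds the safe index by at least $\varepsilon_j-O(\varepsilon^2)$. In axis context $i$, the risky index exceeds the safe one by at least $f_i-g_i-O(\varepsilon^2)$. This completes the induction. ∎

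**Limit paths.** Let $n_x^*=s_*b^2$ for long and axis actions, and $n_x^*=0$ for short actions. Define
$$
S^*=\frac1b\sum_{x\text{ risky}}xB_x(n_x^*),\qquad
\mathsf K_j(t)=\frac{K_{j+}(t)-K_{j-}(t)}b,\qquad \mathsf K^*=\mathsf K(qb^2s_*).
$$
Define $\zeta^T\in\mathbb R^k$ by
$$
(A\zeta^T)_j=(A'\mathsf K^*)_j+\langle w_{j-}-w_{j+},S^*\rangle/|w|. \tag{6}
$$

The processes $B_x(b^2\,\cdot)/b$ converge to independent Brownian motions $\mathcal B_x$. Independently of them, $\mathsf K^*\Rightarrow\mathcal N(0,2s_*I_k)$. Hence $\zeta^T$ converges jointly with them to a centered Gaussian vector $\zeta$.

The functions $s\mapsto N_x(qb^2s)/b^2$ are uniformly Lipschitz up to a vanishing error. The risky terminal counts $N_x(T)/b^2$ are tight by (5). Every subsequence therefore has a further subsequence along which all these objects converge jointly. By Skorokhod's representation, we may take the convergence to be almost sure. Denote the limiting paths by $n_x(s)$ and the limiting terminal counts by $\nu_x$.

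Put $G(s)=\sum_{x\text{ risky}}n_x(s)xx^\top$ and $y_c=n_{a_c'}$. By Lemma 2, $G(s)=sFI$ for $s\le s_*-\delta^2$, so $G(s)$ is positive definite for $s>0$. The *limiting index* of a risky action is $\langle x,\theta\rangle+\|x\|_{G(s)^{-1}}$. That of a safe action is defined in the same way from the last diagonal entry of the design.

By (4), a limit path obeys two rules:

- $\sum_{x\in\mathcal X_c}n_x(s)=s$ for each context $c$.
- $n_x$ is constant near any $s>0$ at which $x$ does not maximize the limiting index in its context.

Let $M_c(s)$ be the largest risky limiting index in context $c$ minus the safe one.

**Lemma 3 (Stopping).** There is a constant $s^\dagger>s_*$ such that, for small $\varepsilon$, every limit path has the following properties on $[s_*-\delta^2,s^\dagger]$.

1. $M_c>0$ for all axis contexts, and for pair 2 in Instance O.
2. $M_{1\pm}$ decreases at a rate in $[c,C]$ and vanishes at a time $s_\pm\in[s_*+c\varepsilon,s_*+C\varepsilon]$.

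Moreover, $\nu_x=n_x(s_\pm)$ for the risky actions $x$ of context $(1,\pm)$.

*Proof.* Since $\dot G$ is bounded, we can choose $s^\dagger$ so that $\frac12I\preceq G\preceq2I$ on the interval, and every risky index stays within $1/4$ of its value at $(I,\theta^0)$.

The last diagonal entry of the limiting design is at least $\varepsilon^{-4}s$ and grows at rate at most $\varepsilon^{-4}+C$. Hence the safe bonuses and their derivatives are $O(\varepsilon^2)$. Since $f_i-g_i\ge0.9$ and $\varepsilon_2=1$, part 1 follows.

The axis actions are thus always played, so $I\preceq\dot G\preceq CI$. Each risky index decreases at rate
$$
\frac{x^\top G^{-1}\dot GG^{-1}x}{2\|x\|_{G^{-1}}}\in[c,C].
$$
Also $G(s_*)=I+O(\delta^2)$, so $M_{1\pm}(s_*)=\varepsilon+O(\varepsilon^{3/2})$. This proves part 2.

At $s^\dagger$, the risky indices of pair 1 are below the safe *mean* by a constant. Bonuses never increase. By (4), these actions are never played between rounds $qb^2s^\dagger$ and $T$. ∎

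### A.2 Selection at the Fork

Let $s_1=\min(s_+,s_-)$ and $R=\Phi^{-1}(1-\kappa)$. For $\eta>0$, put
$$
\gamma(\eta)=\eta\,\phi(R+1+\eta).
$$
This quantity does not depend on $z$.

**Lemma 4 (Amplification).** Fix $\eta>0$ and let $\delta$ be sufficiently small. Outside an event of probability at most $C\sqrt\delta$, the following holds for each sign. If $\min_j(\pm\lambda\zeta_j)>3\eta$, then for all $j$,
$$
\pm\big(y_{j+}(s)-y_{j-}(s)\big)\ge\gamma(\eta)\,(s-s_*-\delta^{3/2}),\qquad s_*\le s\le\min(s_*+\delta,s_1).
$$

*Proof.* We treat the plus sign. The other case follows by exchanging the labels $+$ and $-$. We first argue at finite $T$, in the window that starts at $t_0$ and ends at $qb^2(s_*+\delta)$, or just before a safe action is played if that happens earlier.

**Step 1: a good event.** Let $v_t$ be the first $r$ coordinates of $\widehat\theta_t-\theta$, and define
$$
\psi_c(G,v)=\frac{\langle w_c,\theta+v\rangle+\|a_c\|_{G^{-1}}-\|a'_c\|_{G^{-1}}}{\|w_c\|_{G^{-1}}},\qquad H_c(t)=b\,\psi_c(G_t,v_t).
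$$
Given the history and context $c$, the short index beats the long index with probability exactly $u_c(t)=\Phi(-H_c(t))$. Let $\widetilde Y_c(t)$ count the rounds in which $c$ arrives and this happens. Inside the window, $\widetilde Y_c$ and $Y_c$ have the same increments.

By the Chebyshev and Doob inequalities, the following hold with probability at least $1-C\sqrt\delta$.

- $|\mathsf K^*|+|S^*|\le\delta^{-1/2}$.
- On $[t_0,qb^2(s_*+\delta)]$, the martingales $K_c(t)-t/q$ and $\widetilde Y_c(t)-q^{-1}\sum_{i<t}u_c(i)$ oscillate by at most $\delta^{1/4}b$.
- For risky $x$, $|B_x(n)-B_x(n_x^*)|\le\delta^{1/4}b$ whenever $|n-n_x^*|\le2\delta b^2$.

On this event, for large $T$ and all $t$ in the window,
$$
G_t=I+O(\delta),\qquad bv_t=S^*+O(\delta^{1/4}),\qquad \mathsf K(t)=\mathsf K^*+O(\delta^{1/4}). \tag{7}
$$
Within distance $O(\delta)$ of $(I,0)$, the numerator of $\psi_c$ is $O(\delta)$ by (3). In that region, therefore,
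$$
\nabla\psi_c=(-U_c/2,\ w_c)/|w|+O(\delta). \tag{8}
$$

**Step 2: each pair stays undecided.** For $t<t'$ in the window,
$$
G_{t'}-G_t=\frac1{qb^2}\sum_{i=t}^{t'-1}Q(u(i))+O(\delta^{1/4}/b).
$$
The mean value theorem, (7) and (8) give
$$
H_c(t')-H_c(t)=-\frac1{2q|w|b}\sum_{i=t}^{t'-1}\big\{\langle U_c,Q(u(i))\rangle+O(\delta)\big\}+O(\delta^{1/4}). \tag{9}
$$

Suppose both $H_{j+}$ and $H_{j-}$ are at least $R$ throughout $[t,t')$. Then $u_{j\pm}\le\kappa$ there. By Lemma 1(2) and (9), both fall by at least $c(t'-t)/b-O(\delta^{1/4})$.

Initially $0<H_c(t_0)\le C\delta^2b$. Their minimum therefore drops below $R$ within $O(\delta^2b^2)$ rounds. This is before
$$
\bar t:=qb^2(s_*+\delta^{3/2}).
$$
Applying the same estimate to each later excursion above $R$ shows that the minimum then stays below $R+1$. The second half of Lemma 1(2) controls the maximum in the same way. Thus, for $t\ge\bar t$ in the window,
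$$
\min_\pm H_{j\pm}(t)\le R+1,\qquad \max_\pm H_{j\pm}(t)\ge-R-1.
$$

Put $D_j=H_{j-}-H_{j+}$. If $D_j(t)\ge\eta$ and $t\ge\bar t$, then $[H_{j+},H_{j-}]$ contains an interval of length $\eta$ inside $[-R-1-\eta,R+1+\eta]$. For earlier times we use only the monotonicity of $\Phi$. Hence, throughout the window,
$$
D_j(t)\ge\eta\quad\Longrightarrow\quad u_{j+}(t)-u_{j-}(t)\ge\gamma(\eta)\mathbf 1\{t\ge\bar t\}. \tag{10}
$$

**Step 3: the imbalance feeds back.** In both instances $\langle w_{j+},\theta\rangle=\langle w_{j-},\theta\rangle$. In Instance W this is because $\theta_2=0$, and in Instance O because $w_{j+}=w_{j-}$. Therefore
$$
\psi_{j-}(G,v)=\psi_{j+}(JGJ,Jv).
$$
Let $\mathsf Y_j=(Y_{j+}-Y_{j-})/b$. Axis actions contribute only diagonal matrices, so Lemma 2 gives
$$
b(JG_tJ-G_t)=\sum_l\big\{\mathsf Y_l(t)(V_{l+}-V_{l-})-\mathsf K_l(t)(P_{l+}-P_{l-})\big\}+o(1).
$$
Apply the mean value theorem between $(G_t,v_t)$ and $(JG_tJ,Jv_t)$, using (6)–(8). With $Z(t)=\mathsf Y(t)+\zeta^T$, we obtain
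$$
D(t)=A_tZ(t)+O(\delta^{1/4}),\qquad A_t=A+O(\delta). \tag{11}
$$
Moreover, $Z(t_0)=\zeta^T+o(1)$ and
$$
Z_j(t')-Z_j(t)=\frac1{qb}\sum_{i=t}^{t'-1}\big(u_{j+}(i)-u_{j-}(i)\big)+O(\delta^{1/4}). \tag{12}
$$

**Step 4: a rising barrier.** Assume $\min_j\lambda\zeta_j^T>3\eta$, and set
$$
\omega(t)=\frac{2\eta}\lambda+\frac{\gamma(\eta)(t-\bar t)_+}{qb}.
$$
We claim that $Z_j(t)\ge\omega(t)$ for all $j$ throughout the window. Fix $0<\rho<\eta/(2\lambda)$ with $\rho\max_j|A_{jj}|\le\eta/4$.

Suppose the claim first fails at time $t'$, in coordinate $j$. Let $t<t'$ be the last time with $Z_j(t)>\omega(t)+\rho$. Such a time exists, since $t_0$ is one. For $t<i<t'$, all coordinates of $Z(i)$ are at least $\omega(i)$, and $Z_j(i)\le\omega(i)+\rho$. For small $\delta$, the off-diagonal entries of $A_i$ are positive. Hence (11) gives
$$
D_j(i)\ge(\lambda-O(\delta))\,\omega(i)-(|A_{jj}|+O(\delta))\rho-O(\delta^{1/4})\ge\eta.
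$$
By (10) and (12), $Z_j-\omega$ falls by at most $O(\delta^{1/4})+O(1/b)$ between $t$ and $t'$. This is less than $\rho$, a contradiction.

Finally, divide the claim by $b$ and let $T\to\infty$. For each $s<\min(s_*+\delta,s_1)$, Lemma 3 and (4) show that the window eventually contains $qb^2s$. By Fatou's lemma, the good event occurs for infinitely many $T$ with probability at least $1-C\sqrt\delta$. The lemma follows, with the endpoint included by continuity. ∎

### A.3 Proof of Theorem 1

Take $\delta=\varepsilon^{3/4}$ and $\eta=1$. Let $\Theta$ be the open ball of radius $\delta^3$ around $\theta^0$, and consider any limit path.

We first show that the two contexts of pair 1 stop at almost the same time. Mirrored actions have equal counts at time $s_*-\delta^2$. For $s\le s_*+C\varepsilon$, the off-diagonal entries in column 4 of $G(s)$ are therefore $O(z\varepsilon)$, and the same holds for $G(s)^{-1}$. For $x=(x',z)$ with $x'\in\mathbb R^3$,
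$$
\|x\|_{G^{-1}}^2-\|Jx\|_{G^{-1}}^2=4z\sum_{i\le3}x'_i(G^{-1})_{i4}=O(z^2\varepsilon).
$$
The means of $x$ and $Jx$ differ by $O(\delta^3)$, and the two safe indices coincide. Thus $|M_{1+}-M_{1-}|\le C(z^2\varepsilon+\delta^3)$. Lemma 3 then gives
$$
|s_+-s_-|\le C(z^2\varepsilon+\varepsilon^{9/4}).
$$

Up to time $s_1$, the two risky counts in each paired context sum to $s$. Also $s_1\le s_*+\delta$. On the event $\{\min_j(\pm\lambda\zeta_j)>3\}$, outside the exceptional event of Lemma 4, we obtain
$$
\pm(\nu_{a_{1-}}-\nu_{a_{1+}})\ge\gamma(1)(c\varepsilon-\varepsilon^{9/8})-C(z^2\varepsilon+\varepsilon^{9/4}). \tag{13}
$$
Here $c$, $C$ and $\gamma(1)$ are independent of $z$. Fix $z$ so small that $Cz^2<c\gamma(1)/2$. The right side of (13) is then positive for small $\varepsilon$.

In Instance O, (6) reads $\zeta^T=A^{-1}A'\mathsf K^*$. Hence $\zeta$ is a nondegenerate centered Gaussian vector whose law depends only on $z$. Each of the two events above has the same probability $2p>0$. Fix $\varepsilon$ small enough that Lemma 4 applies and its exceptional probability is at most $p$.

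The vector $\ell$ is orthogonal to $a_{2\pm}$ and to all short actions. Therefore
$$
\ell^\top\Lambda_Te_4=7z\big(N_{a_{1+}}(T)-N_{a_{1-}}(T)\big).
$$
Since (13) holds for every subsequential limit, both lower bounds in the theorem follow. The $O_{\mathbb P}(b^2)$ bound is (5).

If the algorithm were stable, (5) would give $v^\top(\Lambda_T-\Sigma_T)v=o_{\mathbb P}(b^2)$ for every $v\in\mathbb R^4\times\{0\}$. By polarization, $\ell^\top\Lambda_Te_4/b^2$ would then concentrate around a deterministic sequence. This contradicts the two lower bounds. ∎

### A.4 Proof of Theorem 2

Here $k=1$, and we drop the index $j$. Since $\theta=\theta^0$, we may take $\delta$ arbitrarily small, so $G(s_*)=I$. As $w_--w_+=6e_2$, the variable $\zeta$ has positive variance. We determine the limit path on $\{\zeta>0\}$. On $\{\zeta<0\}$ it is the mirror image.

**Step 1: the branch.** Apply Lemma 4 with rational $\eta$ and $\delta=4^{-i}$. The intervals $(s_*+\delta^{3/2},s_*+\delta]$ overlap for large $i$. By Borel–Cantelli, almost surely on $\{\zeta>0\}$, we have $y_+>y_-$ immediately after $s_*$.

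Let $h_\pm$ be the long limiting index minus the short one, and let $u_\pm=\dot y_\pm$. On $[s_*,s_1]$, equation (2) holds almost everywhere up to an error $O(\varepsilon)$. The reflection argument used for (11) gives
$$
h_--h_+=\big(288/65+O(\varepsilon)\big)(y_+-y_-).
$$

Consider the maximal interval $(s_*,s')\subset(s_*,s_1)$ on which $y_+>y_-$. At almost every point of it where $h_-\le0$, we have $h_+<0$, hence $u_+=1$, hence $\dot h_->0$ by (2). Since $h_-(s_*)=0$, the function $h_-$ cannot become negative. Its zero set is null, because a Lipschitz function has derivative zero almost everywhere on a level set.

Thus $u_-=0$ almost everywhere. Then (2) gives $\dot h_+<0$, so $h_+<0$ and $u_+=1$. It follows that $s'=s_1$ and
$$
y_+(s)=s-s_*,\qquad y_-(s)=0,\qquad G_{12}(s)=-12(s-s_*)\qquad(s_*\le s\le s_1).
$$

**Step 2: the pair stops.** Both risky actions of context $+$ have positive coordinates, and their mirror images have the same means. Hence $M_+-M_-$ has the sign of $(G^{-1})_{12}$, which is the sign of $-G_{12}$. Context $-$ therefore stops first, at a deterministic time $s_-$.

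After $s_-$ and until context $+$ stops, the state is a function of $(s,y_+)$. Moreover, $h_+$ is strictly increasing in $y_+$, because $\langle U_+,V_+\rangle>0$. Compare two possible continuations. Wherever $y_+>\tilde y_+$, either $h_+>0$ and $\dot y_+=0$, or $\tilde h_+<0$ and $\dot{\tilde y}_+=1$. Thus $|y_+-\tilde y_+|$ is nonincreasing. The continuation and the time $s_+$ are therefore deterministic.

At time $s_+$ we have $M_+=0>M_-$, so $G_{12}(s_+)<0$. Later plays do not change this entry.

**Step 3: the axis contexts stop.** The safe action of the first axis context is $0$, and that of the second is $e_3$. Starting from $G(s_+)=I+O(\varepsilon)$, both risky axis actions are played as long as $1/(G^{-1})_{11}<4$ and $G_{22}<100$. The diagonal entries grow at rates $39$ and $277$. Hence $1/(G^{-1})_{11}$ reaches $4$ first, at a deterministic time.

By (4), $f_1e_1$ is played only when $1/(G_t^{-1})_{11}\le4+o(1)$. This quantity never decreases, and each such play raises it by $39/b^2$. Only $o(b^2)$ further plays of $f_1e_1$ can occur before $T$.

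Similarly, (4) gives $1/(G_T^{-1})_{22}\le277+o(1)$. On $[T/2,T]$ the safe bonus is $O(b/\sqrt T)=o(1)$. If $1/(G_T^{-1})_{22}$ stayed below $277$ by a constant, $f_2e_2$ would be played at every arrival of its context in $[T/2,T]$. This would contradict (5). So $1/(G_T^{-1})_{22}\to277$, which determines the last count.

All risky terminal counts therefore equal deterministic values $\nu_x^\pm$ on $\{\pm\zeta>0\}$. Put $G^\pm=\sum_x\nu_x^\pm xx^\top$. Then $G^+_{12}<0$ and $G^-=JG^+J$. This proves (a).

**Step 4: the Wald statistic.** On $\{\pm\zeta>0\}$, the statistic $W_T(e_1)$ converges to
$$
W^\pm=\frac{e_1^\top(G^\pm)^{-1}\sum_xx\,\mathcal B_x(\nu_x^\pm)}{\|e_1\|_{(G^\pm)^{-1}}}.
$$
Unconditionally, each $W^\pm$ is standard normal and jointly Gaussian with $\zeta$.

For long and axis actions, $\nu_x^\pm\ge s_*$. By (3), the covariance between $\sum_xx\mathcal B_x(\nu_x^\pm)$ and the limit of $S^*$ is $s_*FI=I$. Hence (6) gives
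$$
\operatorname{Cov}(W^\pm,\zeta)=\frac{6}{A|w|}\cdot\frac{((G^\pm)^{-1})_{12}}{\|e_1\|_{(G^\pm)^{-1}}}.
$$
The correlations of $W^\pm$ with $\zeta$ are therefore $\pm\varrho$ for some $\varrho>0$.

Let $Z_1$ be $\zeta$ divided by its standard deviation. Given $Z_1$, the variable $W^{\operatorname{sign}Z_1}$ has law $\mathcal N(\varrho|Z_1|,1-\varrho^2)$. The limit is the same along every subsequence, which proves (b). ∎

### A.5 Proof of Theorem 3

Place $m$ copies of Instance W in orthogonal coordinate blocks, with all $5m$ contexts equally likely. Condition on the sequence of blocks that arrive. Since $\Lambda_t$ is block diagonal, the blocks are independent runs of Instance W with the same $b$. Their horizons are $(1+o_{\mathbb P}(1))T/m$, so Theorem 2 applies to each.

Let $\ell$ be the sum of the first basis vectors of the blocks. The scaled standard errors of these $m$ coordinates have the same deterministic limit, because $(G^+)^{-1}$ and $(G^-)^{-1}$ have the same diagonal. For independent standard normals $Z_0,\dots,Z_m$, therefore,
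$$
W_T(\ell)\ \Rightarrow\ \frac{\varrho}{\sqrt m}\sum_{j=1}^m|Z_j|+\sqrt{1-\varrho^2}\,Z_0.
$$
The limit has a continuous law. It is a $1$-Lipschitz function of a standard Gaussian vector, with mean $\varrho\sqrt{2m/\pi}=2c\sqrt d$ for $c=\varrho/\sqrt{6\pi}$. By Gaussian concentration, it is at most $c\sqrt d$ with probability at most $e^{-c^2d/2}$. ∎

## Appendix B: Proofs for Vanilla and Variance-Inflated Thompson Sampling

We prove Theorem 4, using only $b=0$ and $1\le\sigma=o(T)$. The instance is now fixed, and constants may depend on it. Put $L(t)=\sqrt{2\log(t/\sigma)}$. We show that
$$
N_x(T)=(1+o_{\mathbb P}(1))\frac{\sigma L(T)^2}{\Delta_x^2}\ \text{ for axis actions},\qquad
N_x(T)=O_{\mathbb P}(\sigma)\ \text{ for long and short actions}. \tag{14}
$$

Fix a small $\eta>0$ and a large $M$. By Lemma 5 and the strong law, for all $t\ge M\sigma$,
$$
\|\widehat\theta_t-\theta\|_{\Lambda_t}\le\eta\sqrt\sigma L(t),\qquad (\Lambda_t)_{dd}\ge ct,
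$$
with probability tending to one as $M\to\infty$, uniformly in $\sigma$. Here we used $\sigma^{-1}\log\log(\sigma\tau+16)\le C+\log\log(\tau+16)$. The conditional probability bounds below apply in the rounds where these two inequalities hold.

For a risky action $x$, define
$$
\chi_x(t)=\frac{\Delta_x}{\sqrt\sigma\,\|x\|_{\Lambda_t^{-1}}}.
$$
This is nondecreasing in $t$, and $\chi_x(t)^2\ge\Delta_x^2N_x(t)/\sigma$. Since $\Lambda_t$ is block diagonal, $x$ beats the safe action of its context with conditional probability
$$
\overline\Phi(\widetilde\chi_x+e),\qquad |e|\le\eta L(t),\qquad 0\le\widetilde\chi_x^{-2}-\chi_x^{-2}\le C\sigma/t. \tag{15}
$$
For large $M$ and $1\le\alpha\le2$, the bound $\chi_x\ge\alpha L(t)$ implies $\widetilde\chi_x\ge(\alpha-\eta)L(t)$.

**Step 1: axis actions are explored enough.** Let $x$ be an axis action, and let $t=2^iM\sigma$ with $2t\le T$. Suppose $\chi_x(2t)\le(1-2\eta)L(t)$. Then $N_x(2t)\le C\sigma\log(t/\sigma)$.

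However, by (15), in each round of $[t,2t)$ the action is played with conditional probability at least
$$
q^{-1}\overline\Phi\big((1-\eta/2)L(t)\big)\ge(t/\sigma)^{-1+\eta/2}.
$$
Comparison with a binomial variable of mean $\sigma(t/\sigma)^{\eta/2}$ bounds the probability of this event by $\exp\{-c(t/\sigma)^{\eta/2}\}$. Summing over $i$, with probability tending to one as $M\to\infty$,
$$
\chi_x(t)\ge(1-3\eta)L(t)\qquad\text{for all axis actions and }2M\sigma\le t\le T. \tag{16}
$$

**Step 2: long and short actions are rarely played.** Expand such an action in the basis $f_ie_i$. Lemma 1(4) also holds near $\theta^0$, with the axis gaps in place of $g_i$. Together with the triangle inequality and (16), it gives $\chi_x(t)\ge2(1-3\eta)L(t)$.

By (15), the conditional probability of playing $x$ is then at most $\overline\Phi((2-8\eta)L(t))\le(t/\sigma)^{-2}$. These probabilities sum to $O(\sigma)$. This proves the second part of (14).

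**Step 3: the axis counts.** Once an axis action has $N_x(t)\ge(1+3\eta)^2\sigma L(T)^2/\Delta_x^2$, we have $\chi_x(t)\ge(1+3\eta)L(t)$. For $t\ge M\sigma$, its conditional probability of being played is then at most $(t/\sigma)^{-1-2\eta}$. Only $O_{\mathbb P}(\sigma)$ further plays occur.

In the other direction, for $x=f_ie_i$, (16) and Step 2 give
$$
\frac{(1-3\eta)^2\sigma L(T)^2}{\Delta_x^2}\le\|x\|_{\Lambda_T^{-1}}^{-2}\le\frac{(\Lambda_T)_{ii}}{f_i^2}=N_x(T)+O_{\mathbb P}(\sigma).
$$
Since $L(T)\to\infty$ and $\eta$ is arbitrary, (14) follows.

Thus the risky block of $\Lambda_T$, divided by $\sigma L(T)^2$, converges to a deterministic positive diagonal matrix. Since $\sigma L(T)^2=o(T)$, the ratio $(\Lambda_T)_{dd}/T$ also converges to a positive constant. This is stability. For direct sums, apply the result block by block as in Appendix A.5. ∎

## Appendix C: Technical Lemmas

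**Lemma 5 (Estimation error).** There is an almost surely finite random variable $\mathsf C$, depending only on the processes $B_x$, such that under any algorithm
$$
\|\widehat\theta_t-\theta\|^2_{\Lambda_t}\le\mathsf C\log\log(t+16)\qquad\text{for all }t.
$$

*Proof.* For every $v$, Cauchy–Schwarz gives
$$
\Big(\sum_x\langle v,x\rangle B_x(N_x(t))\Big)^2\le\|v\|^2_{\Lambda_t}\sum_x\frac{B_x(N_x(t))^2}{N_x(t)}.
$$
Hence $\|\widehat\theta_t-\theta\|^2_{\Lambda_t}\le\sum_xB_x(N_x(t))^2/N_x(t)$. Apply the law of the iterated logarithm to each $B_x$, using $N_x(t)\le t+1$. ∎

**Proof of Lemma 1 for Instance W.**

1. We have $Q_{11}\le327\le Q_{22}$ and $|Q_{12}|\le12$. Therefore
$$
\big(\|a_\pm\|_{Q^{-1}}^2-\|a'_\pm\|_{Q^{-1}}^2\big)\det Q=108Q_{22}-39Q_{11}\mp24Q_{12}>0.
$$
2. The matrices in Section 3.1 give $65\langle U_\pm,Q(u)\rangle=63765-63549u_\pm-64125u_\mp$. This is positive at $(0,0)$ and negative at $(1,1)$.
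3. $A$ is the positive scalar $288/(65|w|)$.
4. The left sides are $6+5/\sqrt{277}<6.4$ and $3+8/\sqrt{277}<3.5$. The gaps are $13-\varepsilon$ and $10-\varepsilon$. ∎

**Proof of Lemma 1 for Instance O.** Parts 1, 2 and 4 follow from strict inequalities on compact sets, so it suffices to check them at $z=0$. By symmetry we consider pair 1. Put $\bar u_j=(u_{j+}+u_{j-})/2$ and $a'=(2,2,1,0)$. Then
$$
Q=\operatorname{diag}(99-98\bar u_1,\ 99-98\bar u_2,\ 99,\ 99)+2(\bar u_1+\bar u_2)\,a'a'^\top.
$$

1. Since $Q_{11}\le107$, we have $\|a_1\|_{Q^{-1}}^{-2}\le107/49<2.2$. The function $\|a'\|_{Q^{-1}}^{-2}=\min\{v^\top Qv:\langle v,a'\rangle=1\}$ is concave in $\bar u$. Its value is $11$ at $(0,0)$, is $2+99/401$ at $(1,0)$ and $(0,1)$, and exceeds $4$ at $(1,1)$. It therefore exceeds $2.2$ everywhere.

2. With $U_1=7e_1e_1^\top-a'a'^\top/3$, we get $3\langle U_1,Q\rangle=1188-1660\bar u_1+398\bar u_2$. This is at least $1188$ when $\bar u_1=0$, and at most $-74$ when $\bar u_1=1$.

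3. Only the first three entries of the last column of each matrix contribute. They are
   - $\frac z3(1,-2,-1)+O(z^3)$ for $U_{1+}$;
   - $z(5,-2,-1)$ and $z(-2,5,-1)$ for $V_{1+}$ and $V_{2+}$;
   - $z(7,0,0)$ and $z(0,7,0)$ for $P_{1+}$ and $P_{2+}$.

   Hence
$$
|w|A=\frac{2z^2}3\begin{pmatrix}-10&11\\11&-10\end{pmatrix}+O(z^4),\qquad
|w|A'=\frac{14z^2}3\begin{pmatrix}1&-2\\-2&1\end{pmatrix}+O(z^4).
$$
   The two row sums of $A$ are equal by symmetry, and the remaining claims follow for small $z>0$.

4. The left side is at most $0.7$, and every long or short action has gap at least $2$. ∎
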